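# Checkpointing with overlapping prediction windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what a fault predictor is worth when its prediction windows are longer than the platform MTBF. Many windows are then open at once, and a fault does not reveal which of them it fulfils. For Poisson faults and predictions, and a single checkpoint cost, we determine the smallest waste over all strategies as the ratio of the window size $I$ to the MTBF $\mu$ grows. The gain over the best periodic strategy is $(\kappa\,\Phi(pr)+o(1))\,\mu/I$. Here $\kappa$ is an explicit function of the checkpoint and restart costs. The function $\Phi$ is determined by the density of the fault inside a window, which may be any density of bounded variation that is bounded away from zero. The precision $p$ and the recall $r$ enter only through their product, and $\Phi$ remains finite for a perfect predictor. Strategies that only reset their period after each fault, using a linear filter, come arbitrarily close to this gain. We also compute the gain when faults can be attributed to predictions, and we give a lower bound on the waste for every window size.

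## 1 Introduction

Consider a long job on a platform whose mean time between faults (MTBF) is $\mu$, protected by checkpoints of duration $C$. Without further information, the period of Young and Daly [1, 2] is about $\sqrt{2\mu C}$, and the fraction of time wasted is about $\sqrt{2C/\mu}$. Now add a predictor that announces a fraction $r$ of the faults (its recall), and whose predictions are correct with probability $p$ (its precision). If it gives exact dates, the waste is multiplied, to first order, by $\sqrt{1-r}$ [4].

Aupy, Robert, Vivien and Zaidouni [3] consider predictors that only give a *window* of length $I$ for each fault. Their strategies checkpoint just before each window, and possibly inside it. Their analysis assumes that events are far enough apart for each window to be handled alone. However, the predictors that they survey have windows of up to twelve hours, while the platforms that they simulate have an MTBF as low as two hours. Larger platforms widen this gap.

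What can be gained from such a predictor once its windows overlap? The question is no longer only one of scheduling. A fault that strikes inside ten open windows may have fulfilled any of them, or none. The current risk therefore depends on a hidden matching between all past predictions and all past faults.

We answer the question for Poisson faults and predictions, in the model of Section 2. Our contributions are the following:

(i) the optimal waste as $I/\mu\to\infty$, with the exact constant in the gain, over all strategies and for any lead time;

(ii) simple strategies, without proactive checkpoints, that approach this constant;

(iii) the value, in the same limit, of knowing where faults strike;

(iv) an explicit lower bound on the waste for all window sizes.

For instance, let faults be uniform in their windows, and let checkpoint and restart costs be small. With wide windows, a predictor with $p=r=1$ then removes a fraction of about $0.32\,\mu/I$ of Young's waste.

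Section 2 sets up the model. Section 3 describes the strategies and proves the results. Section 4 evaluates the formulas on published predictors. Section 5 discusses related work, and Section 6 concludes.

## 2 Framework

### 2.1 Checkpointing strategy

Every checkpoint lasts $C>0$; this is the case $C_p=C$ of [3]. A fault destroys all unsaved work. It is followed by a downtime $D$ and a recovery $R$, and both start over if another fault strikes meanwhile.

We measure the time since the last fault in units of $\mu$, and we put $c=C/\mu$ and $u_0=(D+R)/\mu$. A *schedule* $\sigma$ is a sequence $u_1<u_2<\cdots$ of checkpoint completion times, with $u_k-u_{k-1}\ge c$ for $k\geq 1$. If the next fault comes at time $u$, the work saved is
$$W_\sigma(u)=\sum_{k\ge1}(u_k-u_{k-1}-c)\,\mathbf 1\{u_k\le u\}\in[0,u].$$

A *strategy* chooses a schedule after each fault. It may use random bits, the dates of all past faults, and all predictions, including those of future windows. Such a scheduler learns nothing between two faults except that no fault has occurred. The definition therefore covers every online policy, whatever the lead time of the predictor.

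The *waste* is one minus the long-run expected work saved per unit of time. Its infimum over all strategies is $\mathrm{Waste}_{\rm opt}$.

### 2.2 Fault predictor

Windows start at the points of a Poisson process of rate $r/(p\mu)$ on the real line, where $p,r\in(0,1]$. Each prediction is true with probability $p$, independently of the others. A true prediction with window $[s,s+I]$ yields a fault at $s+I\xi$, where the variables $\xi$ are independent with density $g$ and distribution function $G$. Unpredicted faults form an independent Poisson process of rate $(1-r)/\mu$. Altogether, faults are Poisson with rate $1/\mu$.

Throughout, $g$ has bounded variation, is bounded away from zero on $[0,1]$, and vanishes elsewhere. The main example is the uniform density. The scheduler knows $p,r,\mu,I$ and $g$. It is not told which prediction a fault fulfils.

### 2.3 Fault rates

Put $\rho=I/\mu$ and $x=pr$. From now on, *dates* are measured in units of $I$, so windows have length $1$ and faults have rate $\rho$.

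An *item* is a pair $(s,t)$ made of a window start and a fault date, one of which may be missing (written $\varnothing$). Functions of a date are taken to vanish at $\varnothing$. The items form a Poisson process $\Pi$ of intensity $\rho m$, where $m$ does not depend on $\rho$:

- true predictions: $r\,g(t-s)\,ds\,dt$;
- false predictions $(s,\varnothing)$: $(r/p-r)\,ds$;
- unpredicted faults $(\varnothing,t)$: $(1-r)\,dt$.

For $z\in L^1(m)$ we write $J(z)=\sum_{\Pi}z-\rho\int z\,dm$. For square-integrable functions, $\mathbb E\,J(z)J(z')=\rho\int zz'\,dm$.

Place a typical fault at date $0$. By the Mecke formula [5, Ch. 4], the items are then those of $\Pi$, plus one independent *extra item* that carries this fault. Let $X$ be $\rho$ times the date of the next fault; it is exponential with mean $1$. Let $\mathcal F$ be generated by all window starts, the fault dates before $0$, and the random bits. Summing the saved work over the faults gives
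$$1-\mathrm{Waste}_{\rm opt}=\sup\{\mathbb E\,W_\sigma(X):\ \sigma\text{ is }\mathcal F\text{-measurable}\}.\tag{1}$$

## 3 Checkpointing strategies

### 3.1 Description of the strategies and main results

For $\lambda>0$, let $\theta(\lambda)$ be the positive root of $\lambda(\theta-c)=1-e^{-\lambda\theta}$. This is the best period, in units of $\mu$, for faults of rate $\lambda/\mu$ (see Section 3.2). Write $\theta=\theta(1)$.

**NoPrediction** always uses the period $\theta$. Its waste is $\mathrm{Waste}_0=1-e^{-u_0-\theta}$.

**Filter$_n$**, for an integer $n\ge0$, estimates the current fault rate after each fault. Let $q(t)=\int g(a)g(a+t)\,da$. For functions on $(-\infty,0]$, define
$$(A\varphi)(t)=x\int_{-\infty}^0 q(t-t')\varphi(t')\,dt'.$$
The weights of the filter are
$$\varphi_n=\sum_{j=0}^{n-1}A^j(xq),\qquad \psi_n(s)=p\,g(-s)+p\int_{-\infty}^0 g(t-s)\varphi_n(t)\,dt .$$
They are supported on $[-n,0]$ and $[-n-1,0]$ respectively. After a fault, taken as date $0$, the strategy computes
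$$Y_n=\frac1\rho\Big(\sum_{\text{window starts }s}\psi_n(s)-\sum_{\text{faults }t<0}\varphi_n(t)\Big)-\frac rp\int\psi_n+\int\varphi_n .$$
Until the next fault, it uses the period $\theta(1+Y_n)$ if $|Y_n|\le\frac12$, and $\theta$ otherwise.

These strategies need no lead time. For uniform $g$, Filter$_0$ just counts the open windows. For $n\geq1$, recent faults *lower* the estimate, because they have probably used up some open windows. Expired windows *raise* it, because they offer another explanation for those faults.

Let $q_j=q^{*j}(0)$, where $q^{*j}$ is the $j$-fold convolution, and let $\hat g(\omega)=\int g(a)e^{i\omega a}da$. Define
$$\Phi(x)=\sum_{j\ge1}\frac{q_j\,x^j}{j}=-\frac1{2\pi}\int_{\mathbb R}\ln\big(1-x|\hat g(\omega)|^2\big)\,d\omega,
\qquad
\kappa=e^{-u_0}\,\frac{(e^\theta-1-\theta)^2}{2(e^\theta-1)^3}.$$
The two forms of $\Phi$ agree by Plancherel's formula. The local limit theorem gives $q_j=O(j^{-1/2})$, so $\Phi(1)$ is finite.

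**Theorem 1.** *Fix $p,r,g,c$ and $u_0$. As $I/\mu\to\infty$,*
$$\mathrm{Waste}_{\rm opt}=\mathrm{Waste}_0-\big(\kappa\,\Phi(pr)+o(1)\big)\frac{\mu}{I}.$$
*For each fixed $n$, the waste of Filter$_n$ has the same expansion, with $\Phi$ replaced by the first $2n+1$ terms of its series.*

**Theorem 2.** *In the same limit, the following hold.*

*(a) Suppose that the platform consists of a fixed number of independent identical parts, and that every prediction and fault names its part. Then the optimal waste has the same expansion as in Theorem 1.*

*(b) Suppose that every fault names the prediction that it fulfils, if any. For $p<1$, the optimal waste has that expansion with $\Phi(pr)$ replaced by*
$$pr\int_0^1\frac{g(a)^2}{1-pG(a)}\,da,$$
*which equals $r\ln\frac1{1-p}$ for uniform $g$. For $p=1$, the gain multiplied by $I/\mu$ tends to infinity.*

**Theorem 3.** *In the model of Section 2, for all values of the parameters,*
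$$\mathrm{Waste}_{\rm opt}\ \ge\ \Big(1-\sqrt{\frac{\mu\,\Phi(pr)}{2I}}\Big)\,\mathrm{Waste}_0 .$$

The main difficulty is the lower bound on the waste in Theorem 1, because a scheduler may perform exact inference on the hidden matching. Section 3.2 identifies the errors in the law of $X$ that no schedule can exploit. Sections 3.3 and 3.4 show that exact inference improves on a linear estimate only by such errors. Section 3.5 combines the two.

The constants in $O(\cdot)$ never depend on $\rho$, on the time $u$, or on the schedule.

### 3.2 Strategy NoPrediction and its perturbations

Let $f_\lambda(u)=\lambda e^{-\lambda u}$ and $v=e^{-\lambda\theta(\lambda)}/\lambda$. For a schedule $\sigma$, put $d_k=u_k-u_{k-1}-\theta(\lambda)$. Let
$$\chi(d)=1-(1+d)e^{-d}=\int_0^d ye^{-y}dy\ \ge\ \frac{\min(d^2,1)}{2e}.$$
Since $\theta(\lambda)-c+v=1/\lambda$, we have
$$(u_k-u_{k-1}-c)e^{-\lambda u_k}=ve^{-\lambda u_{k-1}}\big(1-\chi(\lambda d_k)\big)-ve^{-\lambda u_k}.$$
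Summing over $k$ gives
$$\int W_\sigma f_\lambda=ve^{-\lambda u_0}-v\sum_{k\ge1}e^{-\lambda u_{k-1}}\chi(\lambda d_k).\tag{2}$$
This recovers the known optimality of the period $\theta(\lambda)$ [2, 6], and the value of $\mathrm{Waste}_0$.

Let $\sigma^*$ be the schedule of period $\theta$. Define the gain and the regret of $\sigma$ by
$$\Gamma_\sigma=W_\sigma-W_{\sigma^*},\qquad \mathrm{Reg}(\sigma)=-\int\Gamma_\sigma f_1\ge0 .$$
When $\sigma$ has period $\theta(1+y')$, write $F(y',y)=\int\Gamma_\sigma f_{1+y}$. The function $F$ is smooth, $F(0,y)=0$, and $\partial_{y'}F$ vanishes at $y'=y$. Implicit differentiation gives $\theta'(1)=-(e^\theta-1-\theta)/(e^\theta-1)$. Equation (2) then yields $F(y',0)=-\kappa y'^2+O(|y'|^3)$. These facts determine the Taylor expansion of $F$. For $|y|,|y'|\le\frac12$,
$$F(y',y)=\kappa\,(2yy'-y'^2)+O(|y|^3+|y'|^3).\tag{3}$$

Let $\rho$ be large and put $U=2\ln\rho$. For a random variable $e$, define the norm
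$$\|e\|_*=\inf\big\{\rho^{4/5}\|e'\|_2+\rho^{11/10}\|e''\|_1:\ e=e'+e''\big\}.$$
A family $(e_u)_{0<u\le U}$ is *negligible* if $\sup_u\|e_u\|_*$ is at most a fixed power of $\ln\rho$. Sums, conditional expectations and integration over $[0,u]$ preserve this property.

**Lemma 4.** *Let $(e_u)$ be negligible and let $\varepsilon>0$. Uniformly over random schedules $\sigma$,*
$$\mathbb E\int_0^U|\Gamma_\sigma(u)\,e_u|\,e^{-u}du\ \le\ \varepsilon\,\mathbb E\,\mathrm{Reg}(\sigma)+o(1/\rho).$$

*Proof.* Take $\lambda=1$ and put $\Delta(u)=\sum_{k:\,u_{k-1}\le u}\min(|d_k|,1)$. For $u\le U$, this sum has at most $1+U/c$ terms. By Cauchy–Schwarz and (2), there is a constant $B$ such that
$$\int_0^U\Delta(u)^2e^{-u}du\le(1+U/c)\sum_k e^{-u_{k-1}}\min(d_k^2,1)\le BU\,\mathrm{Reg}(\sigma).\tag{4}$$

Let $\delta(u)$ be the minimum of $1$ and the distance from $u$ to $\{u_0+k\theta:k\ge0\}$. Suppose that $u_j\le u<u_{j+1}$ and $\Delta(u)<\delta(u)$. Then $u_j$ and $u_{j+1}$ are within $\Delta(u)$ of their counterparts in $\sigma^*$. Both schedules have therefore completed exactly $j$ checkpoints at time $u$, and $|\Gamma_\sigma(u)|\le\Delta(u)$. In every case $|\Gamma_\sigma(u)|\le U$, and $\Gamma_\sigma$ vanishes before $u_0$. Hence
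$$|\Gamma_\sigma|\le U\min\big(1,\sqrt{\Delta/\delta}\big)\quad\text{on }[0,U].$$

For $a\ge0$ and $\zeta>0$ we have $a\sqrt\Delta\le\zeta\Delta^2+\zeta^{-1/3}a^{4/3}$, as one sees by comparing $\Delta^{3/2}$ with $a/\zeta$. If $e_u=e'+e''$, it follows that
$$|\Gamma_\sigma e_u|\le\zeta\Delta^2+\zeta^{-1/3}(U|e'|)^{4/3}\delta^{-2/3}+U|e''|.$$
Choose $\zeta=\varepsilon/(BU)$, take expectations, and integrate against $e^{-u}$. The first term is handled by (4). Since $\int_0^\infty\delta^{-2/3}e^{-u}du$ is finite, the other two contribute at most $\rho^{-16/15}+\rho^{-11/10}$ times a power of $\ln\rho$. ∎

### 3.3 Unmatched predictions and faults

In this subsection, $m$ is any finite measure on items. Let $\alpha$ and $\beta$ be its marginals on real starts and on real fault dates, both assumed to have no atoms. Assume that on complete pairs $m$ has a density $k\in L^2(\alpha\otimes\beta)$. Let $K:L^2(\beta)\to L^2(\alpha)$ be the operator with kernel $k$, and assume $\|K\|<1$.

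Let $S$ and $N$ be the sets of starts and of fault dates in a Poisson process of intensity $\rho m$. Let $P$ be their joint law, and $Q$ the product of their laws.

**Lemma 5.** *(a) For every $\rho$, we have $P\ll Q$ and $\mathbb E_Q(dP/dQ)^2=\det(1-K^*K)^{-1}$.*

*(b) Let $z\in L^1(m)$ satisfy $zk\in L^2(\alpha\otimes\beta)$, and $\int z f(s)\,dm=\int z f(t)\,dm=0$ for all bounded $f$. Then*
$$\big\|\mathbb E[J(z)\mid S,N]\big\|_1\le B\,\|zk\|_{L^2(\alpha\otimes\beta)},\qquad
\big\|\mathbb E[J(z)\mid S,N]\big\|_2\le B\,\|z\|_\infty,$$
*where $B$ depends neither on $\rho$ nor on $z$.*

The variable $J(z)$ itself has order $\sqrt\rho$. Part (b) thus says that what is uncorrelated with all linear statistics of $(S,N)$ is almost invisible to nonlinear ones too.

*Proof.* Put $\mathcal E_S(f)=e^{-\rho\int f d\alpha}\prod_{s\in S}(1+f(s))$, and define $\mathcal E_N$ likewise. We use the Wiener–Itô isometry [5, Ch. 18]. It identifies the square-integrable functions of $S$ with the direct sum of the symmetric tensor powers of $L^2(\rho\alpha)$, and it sends $\mathcal E_S(f)$ to $(f^{\otimes j}/\sqrt{j!})_{j\ge0}$.

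Let $K':L^2(\beta)\to L^2(\alpha)$ be Hilbert–Schmidt, with singular values $\varsigma_i<1$. Multiplying $\alpha$ and $\beta$ by $\rho$ does not change these values. On symmetric tensors, $\bigoplus_jK'^{\otimes j}$ has as singular values the finite products $\prod_i\varsigma_i^{n_i}$. This operator therefore has a kernel $L[K']\in L^2(Q)$, and
$$\mathbb E_Q|L[K']|^2=\prod_i(1-\varsigma_i^2)^{-1},\qquad
\mathbb E_Q\big[L[K']\,\mathcal E_S(f_1)\mathcal E_N(f_2)\big]=e^{\rho\langle f_1,K'f_2\rangle_\alpha}.\tag{5}$$
On the other hand, the generating functional of the Poisson process gives
$$\mathbb E_P[\mathcal E_S(f_1)\mathcal E_N(f_2)]=e^{\rho\langle f_1,Kf_2\rangle_\alpha}.$$
These test functions, for $-1<f_1,f_2\le0$, determine finite signed measures. Hence $L[K]=dP/dQ$, which proves (a).

Let $K_z$ have kernel $zk$, and put $\gamma=(1-\|K\|)/2$. For complex $\varepsilon$ with $|\varepsilon|\,\|K_z\|_{HS}\le\gamma$, the operator $K+\varepsilon K_z$ has norm at most $1-\gamma$ and Hilbert–Schmidt norm at most $\|K\|_{HS}+\gamma$. By (5), $L[K+\varepsilon K_z]$ is then bounded in $L^2(Q)$ by a constant $B_0$ that depends only on $K$. Each of its tensor components is a polynomial in $\varepsilon$, so it is analytic. Cauchy's estimates give
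$$L[K+\varepsilon K_z]=\sum_{j\geq0}\varepsilon^jL_j,\qquad \|L_j\|_{L^2(Q)}\le B_0\big(\|K_z\|_{HS}/\gamma\big)^j.\tag{6}$$
By the Mecke formula,
$$\mathbb E\big[J(z)\mathcal E_S(f_1)\mathcal E_N(f_2)\big]
=e^{\rho\langle f_1,Kf_2\rangle}\,\rho\int z\,\big(f_1(s)+f_2(t)+f_1(s)f_2(t)\big)\,dm .$$
By hypothesis, the last integral equals $\langle f_1,K_zf_2\rangle$. Comparing with the derivative of (5) at $\varepsilon=0$, we obtain $L_0\,\mathbb E[J(z)\mid S,N]=L_1$. The first bound in (b) now follows from (6).

For the second bound, normalize $\|z\|_\infty=1$, so that $\|K_z\|_{HS}\le\|K\|_{HS}$. Put $\varepsilon_0=\min(1,\gamma/(2\|K\|_{HS}))$. For real $|\varepsilon|\le\varepsilon_0$, the measure $(1+\varepsilon z)m$ is nonnegative and has marginals $\alpha$ and $\beta$. By the proof of (a), $L[K+\varepsilon K_z]$ is a likelihood ratio, hence nonnegative. Put
$$\bar L=L_0/\varepsilon_0^2+\sum_{j\ge2}\varepsilon_0^{j-2}|L_j| .$$
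Nonnegativity at all rational $\pm\varepsilon$ shows that, almost surely, $|L_1|\le L_0/\varepsilon+\varepsilon\bar L$ for every $\varepsilon\in(0,\varepsilon_0]$. Where $L_0>0$, take $\varepsilon=\sqrt{L_0/\bar L}$. This gives $L_1^2\le4L_0\bar L$. Therefore
$$\big\|\mathbb E[J(z)\mid S,N]\big\|_2^2=\mathbb E_Q\big[L_1^2/L_0;\ L_0>0\big]\le4\,\mathbb E_Q\bar L,$$
and (6) bounds the right side in terms of $K$ alone. ∎

### 3.4 The time to the next fault

Lemma 5 needs a finite horizon. We obtain one by giving the scheduler the matching in the distant past.

Fix $M\ge2$. An item is *old* if $s<-M$, or if $s=\varnothing$ and $t<-M$. Let $\mathcal G$ be generated by the old items, the set of starts of the other items, and the set of fault dates of the other items in $[-M,0]$. Let $\mathcal L$ reveal in addition which prediction each past fault fulfilled. Both also include the extra item and the random bits. These are independent of $\Pi$, and we ignore them in this subsection. We have $\mathcal F\subset\mathcal G\subset\mathcal L$.

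**Proposition 6.** *There is a $\mathcal G$-measurable variable $Y=J(\ell)/\rho$, where $\ell$ is bounded, independent of $\rho$, and supported on a set of finite $m$-measure, with the following properties.*

*(a) On $(0,U]$, the density of $X$ given $\mathcal G$ is $e^{-u}\big(1+(1-u)Y+e_u\big)$, with $(e_u)$ negligible.*

*(b) The number $\Phi_M=\rho\,\mathbb EY^2$ satisfies $\limsup_{M\to\infty}\Phi_M\le\Phi(x)$.*

*(c) If $M\ge n+2$, then $\rho\,\mathbb E[2YY_n-Y_n^2]=\sum_{j=1}^{2n+1}q_jx^j/j$.*

*Proof.* **Step 1: the operator.** Keep the items with $s\in[-M,0]$, and those with $s=\varnothing$ and $t\in[-M,0]$. Replace every date $t>0$ by $\varnothing$. In the notation of Section 3.3, on $[-M,0]$ we have
$$\alpha=\frac rp\,ds,\qquad \beta=a(t)\,dt,\qquad k(s,t)=\frac{p\,g(t-s)}{a(t)},\qquad\text{where } a(t)=1-r+rG(t+M).$$
Note that $a=1$ on $[-M+1,0]$, and that $\|k\|_{L^2(\alpha\otimes\beta)}^2\le M\|g\|_\infty$. The operators
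$$K\varphi(s)=p\int_{-M}^0g(t-s)\varphi(t)\,dt,\qquad K^*\psi(t)=\frac r{a(t)}\int_{-M}^0g(t-s)\psi(s)\,ds$$
are sub-Markov, so $K^*K$ is the kernel of a killed Markov chain. From $t$, the chain either dies or moves to $t-\xi+\xi'$. Here $\xi$ and $\xi'$ are independent with density $g$, and $\xi$ is conditioned to be at most $t+M$. The chain also dies if it lands above $0$.

Choose $\eta>0$ such that, without conditioning, $\xi'-\xi\ge\eta$ with probability at least $\eta$. The conditioning can only increase this probability. So at each step, with probability at least $\eta$, the chain dies or moves right by at least $\eta$. This has two consequences.

- For $j>M/\eta$, the rows of $(K^*K)^j$ have mass at most $1-\eta^j$. This operator is self-adjoint, so Schur's test gives $\|K\|<1$.
- The expected number of visits to $[-1,0]$ is bounded, uniformly in $M$ and in the starting point.

**Step 2: linear estimates.** A prediction is *pending* if its item has $t>0$ or $t=\varnothing$. A prediction starting at $s$ is pending with probability $w(s)=1-pG(-s)$. For a bounded function $b$ supported in $[-1,1]$, put
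$$h_b=\frac{b(s)}{w(s)}\,\mathbf 1\{\text{pending}\},\qquad H(b)=J(h_b)/\rho .$$
We approximate $H(b)$ by a $\mathcal G$-measurable linear statistic. Let
$$\varphi_b=\sum_{j\ge0}(K^*K)^jK^*b,\qquad \psi_b=b+K\varphi_b,$$
where $\varphi_b$ and $K\varphi_b$ vanish outside $[-M,0]$. Let $\ell_b$ equal $0$ on old items and $\psi_b(s)-\varphi_b(t)$ on the others. Put $Y(b)=J(\ell_b)/\rho$.

Since $|K^*b|\le\|g\|_2\|b\|_2\mathbf 1_{[-1,0]}$, Step 1 gives
$$\|\varphi_b\|_\infty=O(\|b\|_2),\quad\text{uniformly in }M.\tag{7}$$
In particular, $\|Y(b)\|_2=O(\|b\|_2/\sqrt\rho)$ for fixed $M$.

The function $z=h_b-\ell_b$ vanishes outside the items kept in Step 1. Its two marginals have densities $b-\psi_b+K\varphi_b$ and $\varphi_b-K^*\psi_b$ with respect to $\alpha$ and $\beta$, and both are zero. On complete pairs, $z=\varphi_b(t)-K\varphi_b(s)-b(s)$. Using (7), and $a=1$ on $[-1,0]$, we get $\|zk\|=O(\|b\|_2)$. Also $\|z\|_\infty=O(\|b/w\|_\infty)$. The items that were not kept are independent of those that were. Lemma 5 therefore gives
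$$\big\|\mathbb E[H(b)\mid\mathcal G]-Y(b)\big\|_1=O\Big(\frac{\|b\|_2}\rho\Big),\qquad
\big\|\mathbb E[H(b)\mid\mathcal G]-Y(b)\big\|_2=O\Big(\frac{\|b/w\|_\infty}\rho\Big).\tag{8}$$

Now let $b_u(s)=p\,g(u/\rho-s)$, and define $Y=Y(b_0)$. We claim that
$$\mathbb E[H(b_u)\mid\mathcal G]-Y\quad\text{is negligible.}\tag{9}$$
For $s\ge-1$ we have
$$w(s)\ge\min(1+s,1)\inf_{[0,1]}g.\tag{10}$$
Split $b_u$ at $s=-1+\rho^{-1/5}$. By (8) and (10), the right part contributes an error $O(\rho^{-4/5})$ in $L^2$, and the left part an error $O(\rho^{-11/10})$ in $L^1$. Since $g$ has bounded variation, $\|b_u-b_0\|_2^2=O(u/\rho)$. Hence $\|Y(b_u)-Y\|_2=O(\sqrt u/\rho)$, which proves (9).

**Step 3: the law of $X$.** The starts of the pending predictions form an $\mathcal L$-measurable Poisson process $\Xi$, of intensity $\nu=\rho\,(r/p)\,w(s)\,ds$. Given $\mathcal L$, each $s\in\Xi$ independently produces a fault in $(0,u/\rho]$ with probability
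$$\pi_u(s)=\frac1{\rho\,w(s)}\int_0^ub_y(s)\,dy .$$
Since $\int\pi_u\,d\nu=ru$, we obtain
$$\mathbb P(X>u\mid\mathcal L)=e^{-(1-r)u}\prod_{s\in\Xi}(1-\pi_u(s))=e^{-u}\,\mathcal E_\Xi(-\pi_u)
=e^{-u}\Big(1-\int_0^uH(b_y)\,dy+Z_u\Big).\tag{11}$$
Here $Z_u$ collects the Wiener–Itô components $(-\pi_u)^{\otimes j}/\sqrt{j!}$ with $j\ge2$.

For $0<u\le U$, the map $u\mapsto\pi_u$ is continuously differentiable in $L^2(\nu)$, with $\pi_u'=b_u/(\rho w)$. The function $b_u$ vanishes for $s<-1+u/\rho$. By (10), and then by integration in $u$,
$$\|\pi_u'\|_\nu^2=O\Big(\frac{1+\ln(\rho/u)}\rho\Big),\qquad
\|\pi_u\|_\nu^2=O\Big(u^2\,\frac{1+\ln(\rho/u)}\rho\Big).$$
In particular, $\|\pi_u\|_\nu\le1$ for large $\rho$. The derivative of $\pi_u^{\otimes j}$ has norm at most $j\|\pi_u\|_\nu^{j-1}\|\pi_u'\|_\nu$. Hence
$$\|Z_u\|_2=O(\|\pi_u\|_\nu^2),\qquad \|Z_u'\|_2=O(\|\pi_u\|_\nu\|\pi_u'\|_\nu).$$
Both are $O(\ln^3\rho/\rho)$ on $(0,U]$, so both families are negligible.

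Differentiating (11), the density of $X$ given $\mathcal L$ is
$$e^{-u}\Big(1+H(b_u)-\int_0^uH(b_y)\,dy+Z_u-Z_u'\Big).\tag{12}$$
Condition on $\mathcal G$ and apply (9). This proves (a).

**Step 4: the constant.** We first record that, for $j\ge2$,
$$\langle xq,\,A^{j-2}(xq)\rangle_{L^2(-\infty,0)}=q_jx^j/j.\tag{13}$$
Indeed, $q_j$ is the integral of $q(y_1)\cdots q(y_j)$ over $y_1+\dots+y_j=0$. The left side of (13) is $x^j$ times the same integral, restricted to sequences whose proper partial sums are all negative. Almost every sequence has exactly one cyclic shift with this property, namely the one that starts just after its largest partial sum.

Let $\varphi$ be bounded on $[-M,0]$. Put $\psi=b_0+K\varphi$, and let $\ell'=\psi(s)-\varphi(t)$ on the items that are not old, with $\ell'=0$ on old items. The marginals of $h_{b_0}-\ell_{b_0}$ vanish, and $K^*b_0=xq$. Therefore
$$\int\ell'\ell_{b_0}\,dm=\int\ell'h_{b_0}\,dm=\langle\psi,b_0\rangle_\alpha=xq_1+\langle\varphi,xq\rangle.\tag{14}$$
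Expanding the square also gives
$$\int\ell'^2\,dm=\|\psi\|_\alpha^2-2\langle\psi,K\varphi\rangle_\alpha+\|\varphi\|_\beta^2
=xq_1+\langle\varphi,(1-K^*K)\varphi\rangle_\beta.\tag{15}$$

From any $t\ge-M+1$, the kernels of $K^*K$ and $A$ coincide. If $M\ge n+2$ and $\varphi=\varphi_n$, then $J(\ell')/\rho=Y_n$. Since $(1-A)\varphi_n=(1-A^n)(xq)$, equations (14) and (15) give
$$\rho\,\mathbb E[2YY_n-Y_n^2]=xq_1+\langle\varphi_n,(1+A^n)(xq)\rangle=xq_1+\sum_{j=0}^{2n-1}\langle xq,A^j(xq)\rangle.$$
With (13), this proves (c).

Finally, (14) gives $\Phi_M=xq_1+\langle\varphi_{b_0},xq\rangle$. The value $\varphi_{b_0}(t)$ is the expected sum of $xq$ along the chain started at $t$. Stop the chain when it first goes below $-M+1$. For $t\in[-1,0]$, this yields
$$\varphi_{b_0}(t)\le\sum_{j\ge0}A^j(xq)(t)+\|\varphi_{b_0}\|_\infty\,\mathbb P_t(\text{the chain of kernel }A\text{ goes below }-M+1).$$
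The chain of kernel $A$ is a symmetric random walk that dies at the latest when it becomes positive. It thus dies almost surely, even if $x=1$, and the last probability tends to $0$ as $M\to\infty$. Now (7), (13) and dominated convergence prove (b). ∎

### 3.5 Waste minimization

*Proof of Theorem 1.* Fix $M$ and $\varepsilon\in[0,\frac12]$. Let $f$ be the density of $X$ given $\mathcal G$, and put
$$y=\frac{Y\,\mathbf 1\{|Y|\le\rho^{-1/4}\}}{1-\varepsilon}.$$
All cumulants of $J(\ell)$ are $O(\rho)$ and its mean is zero, so $\mathbb EY^6=O(\rho^{-3})$. Hence $Y-(1-\varepsilon)y$ and $y^2$ are $O(1/\rho)$ in $L^2$. On $[0,U]$ we also have
$$f_{1+y}(u)=e^{-u}\big(1+(1-u)y+O(U^2y^2)\big).$$
Proposition 6(a) can therefore be rewritten as
$$f(u)=\varepsilon f_1(u)+(1-\varepsilon)f_{1+y}(u)+e^{-u}\tilde e_u,$$
with $(\tilde e_u)$ negligible.

Since $|\Gamma_\sigma(u)|\le u$, the times $u>U$ contribute $O(U/\rho^2)$ to the expected gain under each of $f$, $f_1$ and $f_{1+y}$. Thus, uniformly over $\mathcal G$-measurable schedules,
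$$\mathbb E\,\Gamma_\sigma(X)=-\varepsilon\,\mathbb E\,\mathrm{Reg}(\sigma)+(1-\varepsilon)\,\mathbb E\int\Gamma_\sigma f_{1+y}
+\mathbb E\int_0^U\Gamma_\sigma(u)\,\tilde e_u\,e^{-u}du+o(1/\rho).\tag{16}$$

*Arbitrary strategies.* Take $\varepsilon>0$. By Lemma 4, the first and third terms of (16) sum to at most $o(1/\rho)$. By (2) and (3),
$$\int\Gamma_\sigma f_{1+y}\le F(y,y)=\kappa y^2+O(|y|^3).$$
With (1), this gives
$$\limsup_{\rho\to\infty}\ \rho\,(\mathrm{Waste}_0-\mathrm{Waste}_{\rm opt})\le\frac{\kappa\,\Phi_M}{1-\varepsilon}.$$
Let $\varepsilon\to0$ and $M\to\infty$. By Proposition 6(b), the left side is at most $\kappa\Phi(x)$.

*Strategy Filter$_n$.* Take $\varepsilon=0$ and $M=n+2$. The strategy uses a period $\theta(1+y')$. The variable $y'$ differs from the $Y_n$ of Proposition 6 only through the truncation and the extra item, hence by $O(1/\rho)$ in $L^2$. Also $\mathbb E|y'|^3=O(\rho^{-3/2})$.

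By (3), $\mathbb E\,\mathrm{Reg}(\sigma)=O(1/\rho)$. Lemma 4 holds with an arbitrarily small coefficient, so the third term of (16) is $o(1/\rho)$. Therefore
$$\mathbb E\,\Gamma_\sigma(X)=\mathbb E\,F(y',y)+o(1/\rho)=\kappa\,\mathbb E[2YY_n-Y_n^2]+o(1/\rho).$$
Proposition 6(c) gives the announced waste of Filter$_n$. Since $n$ is arbitrary, $\liminf\rho\,(\mathrm{Waste}_0-\mathrm{Waste}_{\rm opt})\ge\kappa\Phi(x)$. ∎

### 3.6 Fault locations

*Proof of Theorem 2.* (a) Let $\mathcal G$ and $\mathcal L$ also reveal the part of each observed prediction and fault. In Step 2 of Proposition 6, $J(z)$ is a sum of independent contributions, one per part. Lemma 5 applies to each of them, with $\rho$ divided by the number of parts. So (8) still holds, with the same $Y(b)$, and the rest of the proof is unchanged.

(b) The scheduler now observes $\mathcal L$. If $p<1$, then $w\ge1-p$. Hence $h_{b_0}$ is bounded and $\|H(b_u)-H(b_0)\|_2=O(\sqrt u/\rho)$. By (12), Proposition 6(a) holds with $\mathcal L$ in place of $\mathcal G$ and with $Y=H(b_0)$. Here
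$$\rho\,\mathbb EY^2=\frac rp\int\frac{b_0^2}w=pr\int_0^1\frac{g^2}{1-pG}.$$
Both halves of Section 3.5 apply, the strategy now using $Y$ itself in place of $Y_n$.

If $p=1$, the scheduler can simulate any precision $p'<1$ by adding independent false predictions. The resulting constant is at least $r\,(\inf_{[0,1]} g)\ln\frac1{1-p'}$, which is unbounded as $p'\to1$. ∎

### 3.7 Windows of any size

*Proof of Theorem 3.* Let $f$ and $\bar F$ be the density and the survival function of $X$ given $\mathcal F$. The density exists by (11). We bound the gain in terms of the mutual information $\mathrm{MI}(X;\mathcal F)$, and then bound this information.

Let $V(a)=e^{a-\theta}$ for $a\le\theta$, and $V(a)=1+a-\theta$ for $a\geq\theta$. Then $V'=\min(V,1)$, and
$$V(a)\ge1+a-\theta=a-c+V(0).$$
Put $V_0=V(-u_0)=1-\mathrm{Waste}_0$. Given a schedule, let $a(u)=u-u_0$ for $u<u_1$, and $a(u)=u-u_k$ on $[u_k,u_{k+1})$ for $k\ge1$.

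The function $(V(a(u))-V_0)\bar F(u)$ starts at $0$ and stays nonnegative. At $u_k$ it drops by at least $(u_k-u_{k-1}-c)\bar F(u_k)$. Elsewhere its derivative is
$$V'\bar F-(V-V_0)f\ \le\ V_0\bar F+(V'-V_0)(\bar F-f)\ \le\ V_0\bar F+(1-V_0)(\bar F-f)^+ .$$
Integrating and taking expectations, we obtain
$$\mathbb E\,W_\sigma(X)\le V_0+\mathrm{Waste}_0\cdot\mathbb E\int(\bar F-f)^+ .$$
Both $f$ and $\bar F$ are probability densities with respect to $\mathbb P\otimes du$. Since $\int f\ln\bar F=-1=\mathbb E\int f\ln f_1$, the Kullback–Leibler divergence of the first from the second is
$$\mathbb E\int f\ln(f/f_1)=\mathrm{MI}(X;\mathcal F).$$
By Pinsker's inequality, $\mathbb E\int(\bar F-f)^+\le\sqrt{\mathrm{MI}(X;\mathcal F)/2}$. It remains to show that $\mathrm{MI}(X;\mathcal F)\le\Phi(x)/\rho$.

Consider the starts in $[-1,\tau]$ and the faults in $[0,\tau]$; the other starts are independent of these. In the notation of Section 3.3, $K^*K$ has kernel $xq(t-t')$ on $[0,\tau]^2$. So $\operatorname{tr}(K^*K)^j\le\tau q_jx^j$. These traces tend to $0$, which forces $\|K\|<1$. By Jensen's inequality and Lemma 5(a),
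$$\mathrm{KL}(P\|Q)\le\ln\mathbb E_Q(dP/dQ)^2=\sum_{j\ge1}\frac{\operatorname{tr}(K^*K)^j}j\le\tau\,\Phi(x).$$

Now reveal the starts, and then the faults one after the other. In the chain rule for $\mathrm{KL}(P\|Q)$, each fault $t\in[0,\tau]$ contributes the divergence of the conditional law of the time to the next fault from the exponential law, both truncated at $\tau-t$. Fix $\tau_0$, keep only the faults $t\le\tau-\tau_0$, and truncate at $\tau_0$ instead. This can only lower the sum. The Mecke formula then gives
$$\tau\,\Phi(x)\ \ge\ \rho\int_0^{\tau-\tau_0}\mathrm{MI}\big(\min(X,\rho\tau_0);\mathcal F_t\big)\,dt,$$
where $\mathcal F_t$ is defined like $\mathcal F$, but with only the faults in $[-t,0)$. Divide by $\tau$, let $\tau\to\infty$, and then let $\tau_0\to\infty$. Mutual information is continuous along increasing $\sigma$-fields, so $\mathrm{MI}(X;\mathcal F)\le\Phi(x)/\rho$. ∎

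## 4 Numerical results

This section evaluates the formulas; we have not run simulations. For uniform $g$,
$$\Phi(x)=x+\frac{x^2}3+\frac{11x^3}{60}+\frac{151x^4}{1260}+\cdots,\qquad \Phi(1)\approx2.55 .$$
As $c$ and $u_0$ tend to $0$, we have $\theta\sim\sqrt{2c}$ and $\kappa\sim\theta/8$. The leading term of the gain is then a fraction $\mu\Phi(pr)/(8I)$ of Young's waste.

On a given platform, Theorem 1 ranks predictors with wide windows by the single number $\Phi(pr)/I$. Table 1 gives this number for the five predictors of Liang et al. [7], with their parameters as listed in [3] and inserted into our model. The sixth row is the more accurate of the two predictors simulated in [3].

| $p$ | $r$ | $I$ | $\Phi(pr)$ | $\Phi(pr)/I$ (per hour) | Filter$_0$ | Filter$_1$ | $r\ln\frac1{1-p}$ |
|---|---|---|---|---|---|---|---|
| 0.2 | 0.3 | 1 h | 0.061 | 0.061 | 98% | >99% | 0.067 |
| 0.3 | 0.75 | 4 h | 0.244 | 0.061 | 92% | >99% | 0.268 |
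| 0.4 | 0.9 | 6 h | 0.414 | 0.069 | 87% | >99% | 0.460 |
| 0.5 | 0.3 | 6 h | 0.158 | 0.026 | 95% | >99% | 0.208 |
| 0.6 | 0.85 | 12 h | 0.634 | 0.053 | 80% | 98% | 0.779 |
| 0.82 | 0.85 | – | 0.98 | – | 71% | 94% | 1.46 |
| 1 | 1 | – | 2.55 | – | 39% | 59% | $\infty$ |

*Table 1: Asymptotic constants for uniform $g$. The Filter columns give the share of the optimal gain that each strategy obtains. The last column replaces $\Phi(pr)$ when faults name their predictions.*

Four of the first five predictors have nearly the same value, although their recalls range from 30% to 90%. Counting open windows is almost enough for a weak predictor, but it misses most of the value of a perfect one.

The gains are small in absolute terms. Take the largest platform of [3], with $\mu=7500$ s, $C=R=600$ s and $D=60$ s. Then $\mathrm{Waste}_0\approx0.40$ and $\kappa\approx0.034$. For the twelve-hour predictor, the leading term of the gain is about $0.004$. Theorem 1 does not quantify its error at this finite value of $I/\mu$. The bound that we can certify here comes from Theorem 3: no strategy removes more than 24% of the waste.

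## 5 Related work

The closest work is [3], from which we take the parameters and the objective. It optimizes three families of strategies for isolated windows, and it allows proactive checkpoints to have their own cost, which we do not. It also asks for the distribution of faults inside a window, and for the way precision and recall vary with the window size. Theorem 1 shows how these data combine when windows are wide.

Predictions with exact dates are analyzed in [4, 8], where the first-order gain depends on the recall alone. When the fault rate varies in a known way, the rule that the checking or checkpointing frequency should follow its square root is due to Keller [9] and to Ling, Mi and Lin [10]. In our setting the rate has to be inferred. We know of no earlier analysis of optimal checkpointing with overlapping windows.

The true predictions and their faults are the arrivals and departures of an $M/G/\infty$ queue. Brown [11] estimates the service distribution of this queue from unmatched arrivals and departures; see [12] for later work. Here that distribution is known, and the aim is to forecast.

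In statistics, paired data whose pairing is lost form a *broken sample* [13]. Lemma 5(a) is a Poisson form of the second-moment formula of Bai and Hsing [14], which Jiao, Wu and Xu [15] extend to unequal sample sizes. These authors use the formula to bound the power of independence tests. We differentiate the likelihood ratio to control conditional expectations. The last step of Lemma 5(b) adapts Glaeser's inequality for nonnegative functions [16].

The logarithmic integral that defines $\Phi$ is of a kind that is classical in linear filtering [17] and in the theory of Wiener–Hopf determinants [18]. The cyclic argument behind (13) is standard in fluctuation theory [19]. These tools evaluate the best linear forecast. What we add is that no nonlinear use of the data, and no non-periodic schedule, improves the resulting constant in the waste.

## 6 Conclusion

We have studied prediction windows that overlap, for Poisson faults and predictions and a single checkpoint cost. As $I/\mu$ grows, the conclusions are the following:

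- The optimal gain is asymptotic to $\kappa\Phi(pr)\mu/I$. It stays positive, but it decays like $\mu/I$ even when $p=r=1$.
- Precision and recall become interchangeable, in contrast with exact-date predictions.
- Proactive checkpoints and lead time are unnecessary at this order. It is enough to reset the period after each fault.
- Localizing events to a fixed number of parts adds nothing at this order. Attributing each fault to its prediction can multiply the gain by an unbounded factor.

An explicit error term in Theorem 1, and an extension to Weibull faults, remain open.

## References

[1] J. W. Young. A first order approximation to the optimum checkpoint interval. *Comm. ACM* 17, 1974.

[2] J. T. Daly. A higher order estimate of the optimum checkpoint interval for restart dumps. *Future Generation Computer Systems* 22, 2006.

[3] G. Aupy, Y. Robert, F. Vivien, D. Zaidouni. Checkpointing strategies with prediction windows. arXiv:1302.4558, 2013.

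[4] G. Aupy, Y. Robert, F. Vivien, D. Zaidouni. Checkpointing algorithms and fault prediction. *J. Parallel Distrib. Comput.* 74, 2014. arXiv:1302.3752.

[5] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[6] M. Bougeret, H. Casanova, M. Rabie, Y. Robert, F. Vivien. Checkpointing strategies for parallel jobs. *Proc. SC*, 2011.

[7] Y. Liang, Y. Zhang, H. Xiong, R. Sahoo. Failure prediction in IBM BlueGene/L event logs. *Proc. ICDM*, 2007.

[8] A. Gainaru, F. Cappello, M. Snir, W. Kramer. Fault prediction under the microscope: a closer look into HPC systems. *Proc. SC*, 2012.

[9] J. B. Keller. Optimum checking schedules for systems subject to random failure. *Management Science* 21, 1974.

[10] Y. Ling, J. Mi, X. Lin. A variational calculus approach to optimal checkpoint placement. *IEEE Trans. Computers* 50, 2001.

[11] M. Brown. An $M/G/\infty$ estimation problem. *Ann. Math. Statist.* 41, 1970.

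[12] A. Goldenshluger. Nonparametric estimation of service time distribution in the $M/G/\infty$ queue and related estimation problems. arXiv:1508.00076, 2015.

[13] M. H. DeGroot, P. K. Goel. Estimation of the correlation coefficient from a broken random sample. *Ann. Statist.* 8, 1980.

[14] Z. Bai, T. Hsing. The broken sample problem. *Probab. Theory Related Fields* 131, 2005.

[15] S. Jiao, Y. Wu, J. Xu. The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

[16] G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 1963.

[17] M. C. Yovits, J. L. Jackson. Linear filter optimization with game theory considerations. *IRE National Convention Record*, part 4, 1955.

[18] M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* 21, 1954.

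[19] F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82, 1956.
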